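# Dec-POMDPs as Continuous-State MDPs of Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite-horizon decentralized partially observable Markov decision process (Dec-POMDP) can be planned as a deterministic MDP with linear dynamics and a piecewise linear convex value function. The state of this MDP, the occupancy state, has on the order of $N^n$ coordinates for $n$ agents with $N$ observation histories each. We show that every Dec-POMDP admits a state with the same properties that is smaller by a factor exponential in the horizon. With equally many actions and observations, the dimension falls from $N^n$ to $N^{2n/3}$, up to factors polynomial in the horizon. We determine the best exponent for all numbers of agents, actions and observations. The matching lower bound covers every fixed order of planning, and it holds for almost every model with at least two states.

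## 1 Introduction

Dec-POMDPs describe teams of agents that share a reward but act on private observations. Solving them is NEXP-complete [Bernstein *et al.*, 2002], and much depends on how concisely a planner can summarize the decisions it has already made.

Dibangoye *et al.* [2013] proved that the distribution over states and joint histories, called the *occupancy state*, is a sufficient summary. It evolves linearly, and the optimal value function over it is piecewise linear and convex (PWLC). POMDP methods therefore apply to Dec-POMDPs. The price is dimension. With $n$ agents, $|Z|$ observations per agent and horizon $T$, states and hyperplanes have on the order of $|Z|^{nT}$ coordinates. To our knowledge, no later formulation lowers this exponent for general models.

We strengthen their theorem by lowering the exponent as far as it can go. At time $\tau$, an agent can be described by its past, which takes $|Z|^\tau$ coordinates. Once its policy is complete, it can instead be described by its future action-observation sequences, which takes $(|A||Z|)^{T-\tau}$ coordinates. A planner that switches the agents from one description to the other, one at a time, never has to store all full-length joint histories.

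To state the result, let

$$\alpha=\ln|A|,\qquad \zeta=\ln|Z|,\qquad \beta=\alpha+\zeta,\qquad \frac1\lambda=\frac1\zeta+\frac1\beta,$$

$$\Lambda=\begin{cases}\min\{2\lambda,\ \beta^2/(\alpha+\beta)\}&\text{if } n=2,\\ \min\{n\lambda,\ \lfloor n/2\rfloor\beta\}&\text{if } n\ge3.\end{cases}\tag{1}$$

For fixed $n,S,A,Z$, and up to factors polynomial in $T$, we prove that:

1. Dimension $e^{\Lambda T}$ suffices for every Dec-POMDP, with linear dynamics, a PWLC value function and no loss of value.
2. Almost every Dec-POMDP requires this dimension, in whatever fixed order the decisions are made.
3. For almost every Dec-POMDP, planning stage by stage requires dimension $|Z|^{nT}=e^{n\zeta T}$.

We always have $\Lambda<n\zeta$. If $|A|=|Z|$, then $\Lambda=\frac23n\zeta$. If $|Z|$ grows with $|A|$ fixed, then $\Lambda/\zeta$ tends to $\lfloor n/2\rfloor$.

Section 2 reviews the model and earlier work. Section 3 constructs the smaller MDP, and Section 4 proves the lower bounds. Section 5 evaluates the exponent at the sizes of standard benchmarks.

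## 2 Background and related work

### 2.1 Dec-POMDPs

There are $n\ge2$ agents, a finite state set $S$, an initial distribution $b^0$ and a horizon $T\ge2$. Each agent has action set $A$ and observation set $Z$, with $|A|,|Z|\ge2$. Sets of unequal sizes can be padded. Joint action $a\in A^n$ in state $s$ earns $R^a[s]$. It leads to state $s'$ and joint observation $z\in Z^n$ with probability $P^{a,z}[s,s']$. We write $z^t$ for the observation that follows action $a^t$, where $0\le t<T$.

A *node* of agent $i$ at *level* $t<T$ is one of its observation histories $x\in Z^t$. A joint policy $\pi$ assigns an action $\pi_i(x)$ to every node of every agent. Its expected total reward is $\upsilon(\pi)$. Such deterministic policies suffice for optimality.

### 2.2 Plan-time statistics

The occupancy states of Dibangoye *et al.* [2013; 2016] range over action-observation histories. Oliehoek [2013] showed that observation histories suffice, which gives $|S||Z|^{nt}$ coordinates at time $t$. The resulting process is a non-observable MDP [Oliehoek and Amato, 2014]. Related reductions appear in control theory [Witsenhausen, 1973; Nayyar *et al.*, 2013].

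More recent planners decide one agent at a time [Peralez *et al.*, 2025] or one node at a time [Koops *et al.*, 2023]. This reduces branching, but they still finish each stage before starting the next. History clustering [Oliehoek *et al.*, 2009], linear compression [Poupart and Boutilier, 2002; Boularias and Chaib-draa, 2008] and approximate private states [Kao and Subramanian, 2022] help when the model has suitable structure.

Our construction combines occupancy states with two known tools. One is the sequence form [Koller *et al.*, 1994], used for Dec-POMDPs by Aras and Dutech [2010]. The other is variable elimination [Dechter, 1999]. Our lower bound starts from the rank method for algebraic branching programs [Nisan, 1991].

## 3 Dec-POMDPs as smaller continuous-state MDPs

We first say what kind of MDP we seek, and then define its state.

### 3.1 Preliminary definitions

**Definition 1.** A *linear recasting of dimension $d$* consists of:

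- a partition of the nodes into blocks $1,\dots,L$, each belonging to a single agent;
- a real $d\times d$ matrix $M_k^\sigma$ for each block $k$ and each assignment $\sigma$ of actions to that block;
- a row vector $\eta^0$ and a column vector $\rho$.

For every joint policy $\pi$, with restrictions $\sigma_1,\dots,\sigma_L$ to the blocks, we require

$$\upsilon(\pi)=\eta^0M_1^{\sigma_1}\cdots M_L^{\sigma_L}\rho .$$

A linear recasting is a deterministic MDP with states $\eta^k=\eta^{k-1}M_k^{\sigma_k}$ and optimality equations

$$\upsilon^L(\eta)=\eta\rho,\qquad \upsilon^{k-1}(\eta)=\max_\sigma\upsilon^k(\eta M_k^\sigma).$$

Unrolling them shows that each $\upsilon^k$ is a maximum of finitely many linear functions, and that greedy choices give an optimal joint policy. These are the Markov, equivalence and PWLC properties of Dibangoye *et al.* [2013, Theorem 1, Corollary 1 and Theorem 2]. The occupancy MDP fits the definition once decision rules are chosen agent by agent and rewards are accumulated in one extra coordinate.

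To build a smaller example, we add a state $\bot$ that collects the reward:

$$W^{a,z}=\begin{pmatrix}P^{a,z}&|Z|^{-n}R^a\\0&|Z|^{-n}\end{pmatrix}.$$

Then

$$\upsilon(\pi)=\sum b^0[s^0]\ \mathbf 1\{s^T=\bot\}\prod_{t<T}W^{a^t,z^t}[s^t,s^{t+1}]\prod_{i,\ t<T}\mathbf 1\{a_i^t=\pi_i(z_i^{0:t-1})\},\tag{2}$$

where the sum is over all sequences of states, actions and observations. Indeed, the terms that first enter $\bot$ after step $t$ add up to the expected reward of that step.

A *front* consists of a *depth* $u_i$ for each agent and a *clock* $\tau$, all in $\{0,\dots,T\}$. It *absorbs* the factor $b^0$, the $W$ factors with $t<\tau$, and the policy factors of agent $i$ with $t<u_i$. It *retains* $s^\tau$ and the following variables of each agent $i$:

- If $u_i<T$, the observations $z_i^t$ with $t<\max(u_i,\tau)$ and the actions $a_i^t$ with $\min(u_i,\tau)\le t<\max(u_i,\tau)$.
- If $u_i=T$, the actions and observations with $\tau\le t<T$.

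**Definition 2.** The *staggered occupancy state* at a front is the product of the absorbed factors, summed over those of their variables that are not retained. It is a vector indexed by the retained variables.

No summed variable occurs in an unabsorbed factor, so this vector can replace the absorbed factors in (2). Its size is $(|S|+1)\prod_ic(u_i,\tau)$, where

$$c(u,\tau)=|Z|^{\max(u,\tau)}|A|^{|u-\tau|}\quad(u<T),\qquad c(T,\tau)=(|A||Z|)^{T-\tau}.$$

When all depths equal $\tau<T$, its entries on $S$ form the usual occupancy state over observation histories.

### 3.2 Formulation and properties

A *move* raises the depth of one agent from $u$ to $u'>u$. It takes the clock from $\tau$ to $\tau'$, where either $\tau'=\tau$ or $u\le\tau<\tau'\le u'$. A move may decide exponentially many nodes, but it needs no large intermediate state.

**Lemma 1.** *A move between two fronts of size at most $d$ can be made one node at a time, by linear updates in dimension $(|Z|T+2)d$.*

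*Proof.* Let agent $j$ move. For $u\le t\le u'$, let $\tau(t)$ be the point of $[\tau,\tau']$ nearest to $t$. Thus $\tau(u)=\tau$ and $\tau(u')=\tau'$. For $x\in Z^t$, define $y_x$ as the staggered occupancy state with depth $u_j=t$ and clock $\tau(t)$, except that $z_j^{0:t-1}$ is fixed to $x$ instead of being retained or summed.

Each $y_x$ has size at most $d$:

- If $t<\tau$, the clock is $\tau$ and agent $j$ contributes a factor $(|A||Z|)^{\tau-t}\le c(u,\tau)$.
- If $t>\tau'$, the clock is $\tau'$ and agent $j$ contributes $|A|^{t-\tau'}\le c(u',\tau')$.
- Otherwise agent $j$ contributes $1$ and the others contribute $\prod_{i\ne j}c(u_i,t)$. The logarithm of this product is convex in $t$, so it is largest at $\tau$ or $\tau'$.

For $o\in Z$, we obtain $y_{xo}$ from $y_x$ as follows. Multiply by the policy factor of agent $j$ at time $t$, and also by the $W$ factor at time $t$ if the clock advances. Then set $z_j^t=o$ and sum out the variables that are no longer retained. This map is linear and depends on the policy only through $\pi_j(x)$.

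For $x\in Z^u$, the vector $y_x$ is a subvector of the old state. The new state results from adding each $y_x$ with $x\in Z^{u'}$ into its coordinates.

Now decide the nodes in depth-first order. Store the old state, an accumulator for the new state, and $y_x$ for each undecided node of the move whose parent has been decided during the move. At most $|Z|$ such nodes are pending at each level. Hence $|Z|T+2$ registers of size $d$ suffice, and each decision updates them linearly. □

**Theorem 1.** *Every Dec-POMDP has a linear recasting that decides one node per step and has dimension at most*

$$(|Z|T+2)\,(|S|+1)\,(|A||Z|)^n\,e^{\Lambda T}.$$

*Its state is sufficient for optimal planning, and its optimal value functions are PWLC.*

*Proof.* Start with all depths and the clock at $0$, where the state is $b^0$. Once all depths equal $T$, no unabsorbed factor of (2) depends on $\pi$, so $\upsilon(\pi)$ is a fixed linear function of the state. By Lemma 1, it suffices to get there through fronts with $\prod_ic(u_i,\tau)\le(|A||Z|)^ne^{\Lambda T}$. We give a schedule for each term of (1), and use the best one.

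*Exponent $n\lambda$.* Let $m=\lceil T\lambda/\zeta\rceil\le T$. For $t=0,\dots,m-1$, move each agent from depth $t$ to $t+1$, with the last agent advancing the clock. Then, if $m<T$, move each agent from $m$ to $T$ with the clock held at $m$. Every factor $c$ is at most $|A||Z|^m\le|A||Z|e^{\lambda T}$, or equals $e^{\beta(T-m)}\le e^{\lambda T}$.

*Exponent $\lfloor n/2\rfloor\beta$.* Move the agents from $0$ to $T$ in turn. Agent $\lfloor n/2\rfloor+1$ also takes the clock from $0$ to $T$. At every front, at most $\lfloor n/2\rfloor$ factors equal $e^{\beta T}$ and the others equal $1$.

*Exponent $\beta^2/(\alpha+\beta)$, for $n=2$.* Let $m=\lceil T\beta/(\alpha+\beta)\rceil$. Move agent 2 to depth $m$ with the clock at $0$. Next move agent 1 and the clock to $T$, and finally complete agent 2. The two intermediate products are at most $e^{\beta m}$ and $e^{\zeta T+\alpha(T-m)}$. Both satisfy the bound, since $\zeta+\alpha^2/(\alpha+\beta)=\beta^2/(\alpha+\beta)$. □

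**Corollary 1.** *Every Dec-POMDP is equivalent to a non-observable MDP with $|A|$ actions, time-dependent transitions, and at most one more state than the bound of Theorem 1.*

*Proof.* Shift the rewards to be nonnegative, which makes every matrix above nonnegative. Divide the matrices by a common constant $C$ so that all row sums are at most $1$. Send the missing probability to a sink of value $0$, and multiply $\rho$ by $C^L$. □

## 4 Optimality of the dimension

We now show that no order of planning improves the exponent. The order may be top-down, bottom-up, or unrelated to the shape of the policy trees.

**Theorem 2.** *For all $n,|A|,|Z|\ge2$, there is a two-state Dec-POMDP with rational data such that, for every $T\ge2$:*

*(a) every linear recasting has dimension at least*

$$\frac{e^{\Lambda(T-1)}}{4(nT)^2\,(2T|A||Z|)^n};$$

*(b) every linear recasting that finishes all other levels before starting level $T-1$ has dimension at least $|Z|^{n(T-1)}/(2T|A||Z|)^n$.*

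*Both bounds also hold for Lebesgue-almost every Dec-POMDP on any fixed state set with $|S|\ge2$.*

We first bound the dimension by a combinatorial cost, and then show that every order incurs a high cost. Throughout, $H=T-1$, and nodes at level $H$ are called *leaves*.

### 4.1 The rank of a cut

A *cut* $U$ is a set of nodes. Arrange the values $\upsilon(\pi)$ in a matrix whose rows are the assignments to $U$ and whose columns are the assignments to the other nodes. Call its rank $\operatorname{rk}(U)$. If $U$ is the union of the first $k$ blocks of a recasting, the matrix factors through $\eta^k$. Hence $d\ge\operatorname{rk}(U)$.

#### A hard model

Write $A=\{0,\dots,|A|-1\}$. The functions $\psi_0=1$ and $\psi_c=\mathbf 1\{\cdot=c\}$, for $c\ge1$, form a basis of the functions on $A$. Put

$$g(a,z)=\sum_{c\in A^n}\gamma(c,z)\prod_i\psi_{c_i}(a_i).$$

Choose rational $\gamma$ such that every square matrix filled with distinct coordinates of $\gamma$ is nonsingular. This only requires avoiding the zeros of finitely many nonzero polynomials. Scale $\gamma$ so that $|g|\le1$.

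The model has states $\pm1$, starts at $+1$, and satisfies

$$P^{a,z}[s,s']=\frac{1+ss'g(a,z)}{2|Z|^n},\qquad R^a[s]=s\prod_i\psi_1(a_i).$$

(Some definitions let the observation depend only on the action and the new state. Recording whether the sign has just changed gives an equivalent model of that form with four states.)

A *monomial* gives every node a label $c\in A$ and multiplies the corresponding functions $\psi_c$ of the chosen actions. The monomials form a basis of the functions of $\pi$. The expected reward at step $H$ is

$$|Z|^{-nH}\sum_\theta\prod_{t<H}g(a^t,z^t)\prod_i\psi_1(\pi_i(\theta_i)),$$

where $\theta$ ranges over tuples of leaves $\theta_i=z_i^{0:H-1}$, and the actions $a^t$ are those chosen by $\pi$ along $\theta$. Earlier rewards do not involve leaves.

So every monomial of $\upsilon$ that involves a leaf has the following form. It gives label $1$ to one leaf $\theta_i$ per agent, some label $c_i^t$ to the ancestor of $\theta_i$ at each level $t<H$, and label $0$ to all other nodes. Its coefficient is

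$$|Z|^{-nH}\prod_{t<H}\gamma(c^t,z^t).\tag{3}$$

#### Submatrices of Kronecker products

The next proof follows the pattern of the usual induction for the correlation inequality of Kleitman [1966].

**Lemma 2.** *Let each $\Gamma_t$ be an $r_t\times k_t$ matrix whose square submatrices are all nonsingular. A submatrix of $\bigotimes_t\Gamma_t$ that keeps a fraction $\mu$ of the rows and $\nu$ of the columns has rank at least $\mu\nu\prod_t\min(r_t,k_t)$.*

*Proof.* We use induction on the number of factors, the empty product being trivial. Write the product as $\Gamma\otimes M$, with $\Gamma$ of size $r\times k$.

Let $X_l$ be the set of rows $x$ of $M$ for which $(l,x)$ is kept. Order the rows of $\Gamma$ so that $|X_1|\ge\dots\ge|X_r|$. Let $Y_l$ be the set of columns $y$ of $M$ for which at least $l$ columns $(j,y)$ are kept.

Take $l\le\min(r,k)$ and $y\in Y_l$. Any $l$ columns of $\Gamma$ have a combination whose first $l$ entries are $(0,\dots,0,1)$. So some combination of the kept columns $(j,y)$ vanishes on the first $l-1$ blocks of rows and equals $M[X_l,y]$ on block $l$. By triangularity, the rank is at least

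$$\sum_{l\le\min(r,k)}\operatorname{rank}M[X_l,Y_l].$$

The densities $\mu_1,\dots,\mu_r$ of the $X_l$ are nonincreasing with mean $\mu$. The densities $\nu_1,\dots,\nu_k$ of the $Y_l$ are nonincreasing with mean $\nu$. Chebyshev's sum inequality gives $\sum_{l\le\min(r,k)}\mu_l\nu_l\ge\min(r,k)\mu\nu$. The induction hypothesis completes the proof. □

#### From rank to cost

A *profile* is a tuple of sets $D_1,\dots,D_n\subseteq\{0,\dots,H\}$, with complements $\bar D_i$. Define

$$\ell_t(D)=\alpha\,\mathbf 1\{t\in D\}+\zeta\,\mathbf 1\{D\cap[t,H]\ne\emptyset\},$$

$$\operatorname{cost}=\sum_{t<H}\min\Big\{\sum_i\ell_t(D_i),\ \sum_i\ell_t(\bar D_i)\Big\}.$$

Agent $i$ is *closed* if $H\in D_i$, and *open* otherwise. Its *threshold* $m_i$ is the least $m\ge0$ such that $[m,H]$ lies wholly in $D_i$ or wholly in $\bar D_i$.

A cut $U$ and a tuple of leaves $\theta$ define a profile: $D_i$ is the set of levels at which the path to $\theta_i$ lies in $U$. We write $\operatorname{cost}(U,\theta)$ for its cost.

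**Lemma 3.** *In the hard model, with $\theta$ uniformly distributed,*

$$\operatorname{rk}(U)\ge(2T|A||Z|)^{-n}\ \mathbb E\,e^{\operatorname{cost}(U,\theta)}.$$

*Proof.* By a change of basis, $\operatorname{rk}(U)$ is the rank of the matrix of coefficients of $\upsilon$. Its rows are the monomials on $U$, and its columns are the monomials on the other nodes.

The *type* of $\theta$ records each agent's threshold and whether it is open. There are at most $(2T)^n$ types. Fix one. If $m_i\ge1$, let $\xi_i$ be the ancestor of $\theta_i$ at level $m_i-1$. It lies on the opposite side of the cut from $\theta_i$. If $m_i=0$, let $\xi_i$ be the empty history. The type and $\xi=(\xi_i)_i$ determine the profile.

Consider the monomials in (3) whose $\theta$ has the chosen type and which give label $1$ to $\xi_i$ whenever $m_i\ge1$. Keep the rows and columns that they use. Each such row or column determines $\xi$, because for each agent with $m_i\ge1$ it has a nonzero label either at $\theta_i$ or at $\xi_i$. In a monomial of the form (3), each agent's nonzero labels lie on one path. A row and a column with different $\xi$ therefore meet in a zero, and the submatrix is block diagonal.

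Fix $\xi$. This fixes $z_i^t$ for $t<m_i-1$. Rows of the block are indexed by the unfixed labels $c_i^t$ with $t\in D_i$ and by the unfixed observations of the closed agents. Columns are indexed by the other unfixed labels and observations. By (3), the block is a multiple of a submatrix of $\bigotimes_{t<H}\Gamma_t$, where each $\Gamma_t$ is an $r_t\times k_t$ matrix of distinct coordinates of $\gamma$.

The type restricts each $\theta_i$ separately. So $\mu\nu$ in Lemma 2 is the fraction of extensions of $\xi$ that have the chosen type.

Let $n_t$ count the agents with $t<m_i-1$. Agent $i$ contributes exactly $e^{\ell_t(D_i)}$ to $|Z|^{n_t}r_t$ and $e^{\ell_t(\bar D_i)}$ to $|Z|^{n_t}k_t$, except at $t=m_i-1$. There it falls short by a factor of at most $|A||Z|$. By Lemma 2, the block has rank at least

$$\mu\nu\,|Z|^{-\sum_tn_t}\,(|A||Z|)^{-n}\,e^{\operatorname{cost}}.$$

Here $\mu\nu|Z|^{-\sum_tn_t}$ is the probability that $\theta$ has this type and this $\xi$. Sum over $\xi$, and take the type with the largest sum. □

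### 4.2 Every order has an expensive cut

**Lemma 4.** *Suppose a sequence of profiles starts with all sets empty, ends with all sets full, and at each step enlarges one set. Then some profile has cost at least $\Lambda H$.*

*Proof.* Let $I=\{0,\dots,H-1\}$. For $X\subseteq I$ and $0\le m\le H$, put

$$\phi_m(X)=\zeta m+\beta\,|X\cap[m,H)|,\qquad\phi(X)=\min_m\phi_m(X).$$

If $X,Y$ are disjoint and $m\ge m'$, counting the elements below $m$ separately gives

$$|X|+|Y|\le\phi_m(X)/\zeta+\phi_{m'}(Y)/\beta.\tag{4}$$

Let $\Psi(p,q)=\max(p,q)/\zeta+\min(p,q)/\beta$, which increases in both arguments. Since $\zeta<\beta$, (4) implies

$$|X|+|Y|\le\Psi(\phi(X),\phi(Y)).\tag{5}$$

For a profile, let $E$ be the set of $t\in I$ with $\sum_i\ell_t(\bar D_i)<\sum_i\ell_t(D_i)$. The cost is the sum of the agents' *shares* $\sum_{t\in I\setminus E}\ell_t(D_i)+\sum_{t\in E}\ell_t(\bar D_i)$. An agent with set $D$ and threshold $m$ has share

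$$\alpha\,|(D\triangle E)\cap[0,m)|+\begin{cases}\phi_m(E)&\text{if it is open},\\ \phi_m(I\setminus E)&\text{if it is closed}.\end{cases}\tag{6}$$

**The critical step.** Suppose that all costs are below $\Lambda H$, and hence below $n\lambda H$. Since $\ell_t$ is monotone, $E$ grows from $\emptyset$ to $I$. We have $\phi(\emptyset)=0$ and $\phi(I)=\zeta H>\lambda H$. Consider the first step at which $\phi(E)$ reaches $\lambda H$.

From now on, $E$ denotes the set before this step, $E\cup G$ the set after it, and $E,G,K$ partition $I$. Put $p=\phi(E)<\lambda H$ and $q=\phi(K)$.

After the step, every open agent has share at least $\lambda H$. Some closed agent must have less, so $q<\lambda H$. Also $\phi(G\cup K)\ge\lambda H$, by (5) and $\Psi(\lambda H,\lambda H)=H$. Thus every share is at least $p$ before the step and at least $q$ after it.

These facts are symmetric. Reversing the step and complementing the sets exchanges open with closed, $E$ with $K$, and $p$ with $q$.

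Call the $n-1$ agents whose sets do not change *resting*. For an open resting agent, let $y=\phi_m(E)\ge p$, $r=|G\cap[m,H)|$ and $r'=|G\setminus D|$, so that $r\le r'\le|G|$. Its shares satisfy

$$\text{before}\ge y+\alpha(|G|-r'),\qquad \text{after}\ge y+\zeta r+\alpha r',\qquad\text{and}\quad H-r\le\Psi(y,q).\tag{7}$$

The first two inequalities follow from (6). The third is (5) applied to $E\cup(G\cap[0,m))$ and $K$. By symmetry, a closed resting agent has numbers $y\ge q$ and $r\le r'\le|G|$ with

$$\text{after}\ge y+\alpha(|G|-r'),\qquad \text{before}\ge y+\zeta r+\alpha r',\qquad\text{and}\quad H-r\le\Psi(p,y).\tag{8}$$

**Three or more agents.** By symmetry, assume $\delta=p-q\ge0$. Put $h=H-p/\lambda>0$ and $h'=h+\delta/\beta=H-\Psi(p,q)$. By (5), $|G|\ge h'$. We claim that each agent obeys the lower bounds in one row of the following table. Here $w\ge0$ depends on the agent, and $w\le h$ in the last row.

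| Agent | Number | Share before, minus $p$ | Share after, minus $p$ |
|---|---|---|---|
| moving | $1$ | $0$ | $-\delta$ |
| resting, open | $k$ | $\beta w$ | $\beta h+\delta-\alpha w$ |
| resting, closed, first kind | $f$ | $\beta h$ | $-\delta$ |
| resting, closed, second kind | $l$ | $\beta h-\alpha w$ | $\beta w+\alpha\delta/\beta$ |

The entries $0$ and $-\delta$ hold for every agent. The other entries are verified as follows.

- For an open agent, (7) gives $y+\zeta r\ge p+\zeta h'$. Take $w=\max(h'-r',0)$. Then $y\ge p+\zeta w$, $|G|-r'\ge w$ and $r'\ge h'-w$, which gives its row.
- For a closed agent with $y\le p$, (8) gives $y+\beta r\ge p+\beta h$. It is of the first kind.
- For a closed agent with $y>p$, (8) gives $y+\zeta r\ge p+\zeta h$. If $r'\ge h$, it is of the first kind. Otherwise take $w=h-r'$. Then $y\ge p+\zeta w$ and $|G|-r'\ge w+\delta/\beta$, so it is of the second kind.

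Let $\Sigma$ and $\Sigma'$ be the costs before and after the step, minus $np$. It suffices to show $\max(\Sigma,\Sigma')\ge\Lambda h$, because $np+\Lambda h\ge\Lambda(p/\lambda+h)=\Lambda H$. We use the elementary inequalities

$$\zeta\ge\lambda,\qquad\beta\ge2\lambda,\qquad\beta+\zeta\ge4\lambda,\qquad\beta^2/(\alpha+\beta)\ge\zeta.$$

The total coefficient of $\delta$ in the last column is $\kappa=k-f-1+l\alpha/\beta$.

Suppose $\kappa\ge0$. In both $\alpha\Sigma+\beta\Sigma'$ and $\beta\Sigma+\alpha\Sigma'$, the table gives every $w$ a nonnegative coefficient. Drop the terms in $w$ and $\delta$. Since $k+f+l=n-1$, we have $\max(k,f+l)\ge\lfloor n/2\rfloor$, and the better combination gives

$$\max(\Sigma,\Sigma')\ge\beta h\,\frac{\alpha(n-1)+\zeta\lfloor n/2\rfloor}{\alpha+\beta}.$$

For odd $n$, the right side equals $\lfloor n/2\rfloor\beta h$. For even $n\ge4$, it equals

$$\Big(\big(\tfrac n2-1\big)\beta+\tfrac{\beta^2}{\alpha+\beta}\Big)h\ \ge\ \Big(\big(\tfrac n2-2\big)\beta+(\beta+\zeta)\Big)h\ \ge\ n\lambda h.$$

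Suppose $\kappa<0$. Then $k\le f$, and the table gives $\Sigma\ge(f\beta+l\zeta)h$.

- If $l=0$, then $f\ge\lfloor n/2\rfloor$.
- If $f,l\ge1$, then $f\beta+l\zeta\ge(2f+l+1)\lambda\ge n\lambda$.
- If $f=0$, then $k=0$ and $l=n-1\ge2$, so $\kappa<0$ forces $\alpha<\zeta$. Hence $\lambda\le2\zeta/3$ and $l\zeta\ge n\lambda$.

In every case $\max(\Sigma,\Sigma')\ge\Lambda h$, a contradiction.

**Two agents.** Here we use the symmetry to assume that the resting agent is open, with threshold $m$. Choose $m_E,m_K$ with $p=\phi_{m_E}(E)$ and $q=\phi_{m_K}(K)$.

If $m\le m_K$, apply (4) to $K$ and $E\cup G$. The cost after the step is then at least $q+\beta(H-q/\zeta)$. This decreases in $q$ and equals $2\lambda H$ at $q=\lambda H$, a contradiction.

Let $m>m_K$. Bound the moving agent's shares by $\phi_{m_E}(E)$ and $\phi_{m_K}(K)$, and use (6) for the resting agent. These bounds are sums over $t\in I$. Consider the pair of amounts that $t$ contributes before and after the step.

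- If $t\ge m$, the pair is at least $(0,\beta)$. The moving agent pays $\beta$ if $t\in K$, and the resting agent pays it otherwise.
- If $\max(m_E,m_K)\le t<m$, the resting agent pays $(\zeta,\zeta)$. One coordinate gains a further $\beta$ if $t\in E\cup K$, or $\alpha$ if $t\in G$. So the pair is at least $(\beta,\zeta)$ or at least $(0,\beta)$.
- All remaining pairs are at least $(2\zeta,\zeta)$ if $m_E\ge m_K$, and at least $(\zeta,2\zeta)$ otherwise.

Average the two costs with weights $1-\omega$ and $\omega$, where

$$\Lambda/\beta\le\omega\le(\beta-\Lambda)/\alpha.$$

This interval is nonempty and lies in $[0,1]$, because $\zeta\le\Lambda\le\beta^2/(\alpha+\beta)$. Throughout it, $(0,\beta)$ and $(\beta,\zeta)$ average at least $\Lambda$. At the left endpoint $(2\zeta,\zeta)$ does too, since $\Lambda\le2\lambda$. At the right endpoint $(\zeta,2\zeta)$ does, provided $\zeta(\alpha+\beta)\ge\beta\Lambda$. That follows from $\Lambda\le2\lambda$ and $(\alpha+\beta)(\beta+\zeta)=2\beta^2+\alpha\zeta$.

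With the appropriate endpoint, the average cost is at least $\Lambda H$, again a contradiction. □

The expensive moment may differ from one tuple of leaves to another. It remains to find one cut that is expensive for many tuples.

*Proof of Theorem 2.* Give each node at level $t$ weight $|Z|^{-t}$, the probability that a uniform path visits it. The total weight is $nT$. Merge consecutive blocks greedily into groups, each of which is a single block or has weight at most $1/(nT)$. Any two consecutive groups together weigh more than $1/(nT)$. So the groups define at most $2(nT)^2$ cuts, including the empty and full cuts.

Call $\theta$ *good* if no group meets the paths of two different agents. A single block never does. By independence, a group of weight $w\le1/(nT)$ does so with probability at most $w^2/2\le w/(2nT)$. Summing over groups shows that $\theta$ is good with probability at least $1/2$.

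For good $\theta$, the distinct profiles at these cuts form a sequence as in Lemma 4. Summing over the cuts, we get

$$\sum_U\mathbb E\,e^{\operatorname{cost}(U,\theta)}\ge\tfrac12e^{\Lambda H}.$$

Lemma 3, applied to the largest term, proves (a).

For (b), let $U$ contain all nodes except the leaves. Then $\operatorname{cost}(U,\theta)=n\zeta H$ for every $\theta$, and Lemma 3 applies.

Finally, embed the hard model in any larger state set by adding unreachable states. For each $T$ and $U$, take a largest nonzero minor of its value matrix. This minor is a polynomial in the model parameters that does not vanish identically on the convex set of models. It therefore vanishes only on a null subset. There are countably many pairs $(T,U)$, so almost every model has all ranks at least as large as those of the hard model. □

## 5 Growth rates at benchmark sizes

Table 1 evaluates (1) at the sizes of the two-agent benchmarks listed by Dibangoye *et al.* [2013]. Each of the last three columns gives the asymptotic factor by which the dimension grows when the horizon increases by one. The figures come from the formulas and ignore any special structure of the benchmarks. We ran no experiments.

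| Problem | Actions per agent | Observations per agent | Occupancy state (full histories) | Occupancy state (observation histories) | Theorem 1 |
|---|---|---|---|---|---|
| tiger, recycling | 3 | 2 | 36 | 4 | **2.72** |
| grid-small | 5 | 2 | 100 | 4 | **2.90** |
| box-pushing | 5 | 4 | 400 | 16 | **6.66** |
| mars rovers | 6 | 9 | 2916 | 81 | **15.68** |

Table 1: Growth of the state dimension per step of horizon.

By Theorem 2(b), for generic models of these sizes, no linear compression of occupancy states that preserves the value of every policy improves on the fifth column. Reaching the last column requires changing the order of planning.

## 6 Conclusion

We have shown that the transformation of Dec-POMDPs into continuous-state MDPs needs exponentially fewer dimensions than the occupancy state uses. Staggered occupancy states keep sufficiency, linear dynamics and the PWLC property, and their growth rate $e^\Lambda$ is optimal among linear recastings.

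These results concern the size of each state and hyperplane. They do not reduce the number of hyperplanes, and the problem remains NEXP-complete. The lower bound assumes a fixed order and exact values for all policies, so it leaves room for lossy or state-dependent compression. Natural next steps are to combine staggered states with history clustering, and to measure the horizons at which the smaller exponent outweighs the extra factors in Theorem 1.
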